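# The Worst-Case Cost of a Wrong or Unknown Range Parameter in Matérn Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under infill asymptotics, kriging with an incorrect Matérn range is efficient, and simulations suggest that overstating the range does little harm even in finite samples. We ask how much of this holds uniformly over sampling designs, for a mean zero Gaussian field on $\mathbb R^d$ with known smoothness $\nu$, observed without noise. If the working range is $r$ times the true one, the mean squared prediction error is at most a constant times $\max(r,1/r)^{2\nu}$ times the optimum, whereas the classical bound has exponent $2\nu+d$. The new order is always attained as $r\to0$. As $r\to\infty$ with $d\ge2$, it is attained if and only if $2\nu+d>3$. When the variance is unknown and the range is only known to lie in a bounded interval, some predictor comes within a constant factor of the optimum, uniformly over designs and intervals, if and only if $\nu\le3/2$. The counterexample for $\nu>3/2$ has two observations, and it extends to every larger sample size when $d\ge2$ and $1+2^{-1/2}<\nu<3$. The maximum likelihood plug-in predictor has no such uniform guarantee for any $\nu$.

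## 1 Introduction

A kriging predictor depends on a range parameter that is almost never known. The analyst must fix it or learn it from the data, and would like to know how much accuracy either choice can cost at the locations actually sampled.

We study this question for a mean zero Gaussian field on $\mathbb R^d$, observed without noise, with Matérn covariance

$$
\operatorname{cov}\{Z(s),Z(t)\}=\sigma^2K\{(s-t)/\rho\},\qquad K(x)=\frac{|x|^\nu\mathcal K_\nu(|x|)}{2^{\nu-1}\Gamma(\nu)}. \tag{1}
$$

Here $\mathcal K_\nu$ is the modified Bessel function of the second kind, and $\nu>0$ is known. The *loss* of a predictor is its mean squared error divided by that of kriging with the true parameters.

Stein (1988, 1993) shows that, for any fixed working range, the loss tends to one as observations fill a bounded domain. Kirchner & Bolin (2022) characterize such asymptotic optimality in general. Putter & Young (2001) and Li (2022) give asymptotic results for covariances chosen from the data.

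Kaufman & Shaby (2013) show by simulation that these limits can be a poor guide to finite samples. In their experiments, a range five times too short raises the mean squared error by up to 487%, and one five times too long by up to 27%. Maximum likelihood loses almost nothing. Long ranges also perform well in Zhang & Wang (2010). Sanz-Alonso (2026) proves a related asymmetry for deterministic function classes and quasi-uniform designs on a torus: within a stated range of smoothness, a long kernel range leaves the order of the risk unchanged, while a short one may not.

Less is known for arbitrary designs. If the working range is $r$ times the true one, the best bound on the loss that we know of follows from Cleveland (1971) and has order $\max(r,1/r)^{2\nu+d}$. It uses only the extreme values of a ratio of spectral densities, a comparison that also underlies the error bounds of Wang et al. (2020).

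We lower the exponent to $2\nu$ and construct designs that attain it. This is possible for short ranges in all cases. For long ranges and $d\ge2$, it is possible exactly when $2\nu+d>3$. Thus the apparent safety of a long range disappears in the worst case in three dimensions, and in the plane when $\nu>1/2$. The planar example is a transect that is not quite straight.

We then allow arbitrary predictors, with $\sigma^2$ unknown and $\rho$ in a given bounded interval. A bound on the loss that depends on neither the design nor the interval is achievable exactly when $\nu\le3/2$. Here designs of all sizes are allowed, and two observations already give the obstruction. Plugging in the maximum likelihood estimator never achieves such a bound. Section 2 contains the upper bounds and Section 3 the examples.

## 2 Finite-Sample Theory for Prediction

### 2.1 Preliminaries

A *design* consists of distinct points $s_0,s_1,\dots,s_n\in\mathbb R^d$, with $n\ge1$. Write $Z_i=Z(s_i)$. We observe $Y=(Z_1,\dots,Z_n)^{\mathsf T}$ and predict $Z_0$. Let $\ell=\min_{i\ge1}|s_i-s_0|$.

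Let $\Gamma(\rho)$ be the correlation matrix of $Y$, and $\gamma(\rho)$ its vector of correlations with $Z_0$. The kriging weights, predictor and error are

$$
\lambda(\rho)=\Gamma(\rho)^{-1}\gamma(\rho),\qquad \hat Z(\rho)=\lambda(\rho)^{\mathsf T}Y,\qquad X(\rho)=Z_0-\hat Z(\rho).
$$

We write $\operatorname{var}_\rho$ for variance under (1) with $\sigma^2=1$, and set

$$
w(\rho)=\operatorname{var}_\rho X(\rho)\in(0,1],\qquad v(\rho)=\rho^{2\nu}w(\rho).
$$

The loss of a predictor $T=T(Y)$ at $(\sigma^2,\rho)$ is $E(T-Z_0)^2/\{\sigma^2w(\rho)\}$.

Let $\Lambda(r)$ be the supremum over all designs of the loss of $\hat Z(r\rho)$ at $(\sigma^2,\rho)$. By scaling, it does not depend on $\sigma^2$ or $\rho$. Scaling the locations and ranges together also places each of our examples inside any given domain with nonempty interior.

Positive constants $c$ and $C$ may change from line to line. Unless we say otherwise, they depend only on $d$ and $\nu$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_d$, and $H^\alpha$ is the $L^2$ Sobolev space of order $\alpha=\nu+d/2$.

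The spectral density of $K(\cdot/\rho)$ is

$$
f_\rho(\omega)=a\rho^{-2\nu}(\rho^{-2}+|\omega|^2)^{-\alpha},\qquad a=\frac{\Gamma(\alpha)}{\pi^{d/2}\Gamma(\nu)},
$$

and $\operatorname{var}_\rho(\sum b_jZ_j)=\int|\sum b_je^{i\omega\cdot s_j}|^2f_\rho(\omega)\,d\omega$. We use three consequences. First, by scaling,

$$
\int|\omega|^qf_\rho(\omega)\,d\omega=C_q\rho^{-q}\qquad(0\le q<2\nu). \tag{2}
$$

Second, $\rho^{2\nu}f_\rho$ increases with $\rho$, as observed in the proof of Lemma 1 of Kaufman & Shaby (2013). Hence

$$
\rho^{2\nu}\operatorname{var}_\rho\Big(\sum b_jZ_j\Big)\ \text{ is nondecreasing in }\rho. \tag{3}
$$

Third, $f_\rho\le a\rho^{-2\nu}|\omega|^{-2\alpha}$. So a difference of order $N=\lfloor\nu\rfloor+1$ with step length $h$ has variance

$$
\int|1-e^{ih\omega_1}|^{2N}f_\rho(\omega)\,d\omega\le C(h/\rho)^{2\nu}. \tag{4}
$$

We also need two standard bounds obtained from test functions.

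**Lemma 1.** *Let $b_0,\dots,b_n$ be real and $\tau^2=\operatorname{var}_\rho(\sum b_jZ_j)$.*

1. *Let $h\le\rho$, and suppose each $s_i$ with $i\in I$ is at distance at least $h$ from all the other points. Then $\sum_{i\in I}b_i^2\le C(\rho/h)^{2\nu}\tau^2$. In particular, $w(\ell)\ge c$.*
2. *If $|s_j|\le\rho$ for all $j$, then $|\sum b_j|\le C\tau$ and $|\sum b_js_j|\le C\rho\tau$.*

*Proof.* Fourier inversion and the Cauchy–Schwarz inequality give

$$
\Big|\sum b_jg(s_j)\Big|^2\le C\|g\|_{H^\alpha}^2\operatorname{var}_1\Big(\sum b_jZ_j\Big).
$$

For part 1, (3) and scaling reduce the claim to $\rho=h=1$. Take $g=\sum_{i\in I}b_i\phi(\cdot-s_i)$, where $\phi$ is smooth, is supported in $\{|x|<1/2\}$ and has $\phi(0)=1$. Then $\sum b_jg(s_j)=\sum_Ib_i^2$. The supports are disjoint, so bounding the norm by one of integer order gives $\|g\|_{H^\alpha}^2\le C\sum_Ib_i^2$.

For part 2, scale to $\rho=1$. Take smooth, compactly supported functions $g$ that equal $1$, or a coordinate function, on the unit ball. ∎

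### 2.2 Prediction with a Fixed Range

Cleveland (1971) shows that the loss is at most $(m_1+m_2)^2/(4m_1m_2)$ when the ratio of the working and true spectral densities lies in $[m_1,m_2]$. In our setting $m_2/m_1=\max(r,1/r)^{2\nu+d}$. Two lemmas remove $d$ from this exponent, one for long ranges and one for short ranges.

**Lemma 2.** *For any design and any $\rho_0\le\rho_1$,*

$$
v(\rho_0)\le\rho_0^{2\nu}\operatorname{var}_{\rho_0}X(\rho_1)\le v(\rho_1),\qquad w(\rho_1)\le w(\rho_0).
$$

Capone et al. (2022) give a version of the last inequality for more general kernels, with an extra factor $(\rho_1/\rho_0)^d$. We avoid this factor by using the self-decomposability of the reciprocal gamma distribution (Halgreen, 1979).

*Proof.* The first two inequalities follow from the optimality of kriging and (3).

For the last, recall that $K(x)=E\exp\{-|x|^2/(4G)\}$, where $G$ is gamma distributed with shape $\nu$ and scale one. Dufresne (1990) shows that $1/(2G)$ has the law of

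$$
W=\int_0^\infty\exp\{2(B_t-\nu t)\}\,dt,
$$

where $B$ is standard Brownian motion. Split this integral at the first time that $B_t-\nu t=\log(\rho_0/\rho_1)$. This gives $W=W_0+(\rho_0/\rho_1)^2W'$, with $W'$ a copy of $W$ independent of $W_0\ge0$. Therefore

$$
K(x/\rho_0)=K(x/\rho_1)\,Ee^{i\xi\cdot x},
$$

where, given $W_0$, the vector $\xi$ is $N(0,\rho_0^{-2}W_0I)$.

Let $b_0=1,b_1,\dots,b_n$ be the coefficients of $X(\rho_0)$, and put $b_j'=b_je^{i\xi\cdot(s_j-s_0)}$. Then

$$
w(\rho_0)=E\sum_{j,k}b_j'\overline{b_k'}\,K\{(s_j-s_k)/\rho_1\}.
$$

The Hermitian form is at least its value at $\operatorname{Re}b'$. That value is at least $w(\rho_1)$, because $b_0'=1$. ∎

**Lemma 3.** *Let $p=\min(2,4\nu/3)$. There is a constant $A=A(d,\nu)$ such that, for any design and any $\rho_1\le\rho_0$, with $\beta=1-\sum_i\lambda_i(\rho_1)$,*

$$
\beta^2\le A^2w(\rho_1),\qquad \operatorname{var}_{\rho_0}X(\rho_1)\le A^2w(\rho_1),
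$$

$$
\operatorname{var}_{\rho_0}\{X(\rho_1)-\beta Z_0\}\le A^2w(\rho_1)(\rho_1/\rho_0)^p.
$$

*Proof.* We use exponential weights in the manner of Combes & Thomas (1973). Take $\rho_1=1$ and $s_0=0$, and write $w=w(1)$. Let $b_j$ be the coefficients of $X(1)$, and define the entire function $\Phi(z)=\sum b_je^{iz\cdot s_j}$ on $\mathbb C^d$.

The kriging equations say that $\sum_kb_kK(s_j-s_k)$ equals $w$ for $j=0$ and vanishes otherwise. Multiply by $b_je^{-2\theta\cdot s_j}$ and sum over $j$. For real $\theta$ with $|\theta|<1$, this gives

$$
\begin{aligned}
w&=\sum_{j,k}(b_je^{-\theta\cdot s_j})(b_ke^{-\theta\cdot s_k})\,e^{-\theta\cdot(s_j-s_k)}K(s_j-s_k)\\
&=\int|\Phi(\omega+i\theta)|^2\operatorname{Re}f_1(\omega-i\theta)\,d\omega,
\end{aligned}
$$

where $f_1(z)=a(1+\sum z_j^2)^{-\alpha}$ is the analytic continuation of $f_1$.

At $z=\omega-i\theta$, the ratio $(1+\sum z_j^2)/(1+|\omega|^2)$ differs from one by at most $|\theta|+|\theta|^2$. So there is $\theta_0=\theta_0(\alpha)>0$ such that $\operatorname{Re}f_1(\omega-i\theta)\ge f_1(\omega)/2$ for $|\theta|\le\theta_0$. For these $\theta$,

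$$
\int|\Phi(\omega+i\theta)|^2f_1(\omega)\,d\omega\le2w.
$$

Thus the integral of $|\Phi|^2$ over $\{|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<\theta_0\}$ is at most $Cw$. The mean value property and Cauchy's estimates give $|\Phi|^2+|\nabla\Phi|^2\le Cw$ on the real unit ball. Since $\beta=\Phi(0)$, the first claim follows.

For $|\omega|\le1$ we now have $|\Phi(\omega)-\beta|^2\le Cw|\omega|^p$. For $|\omega|>1$ we have $f_{\rho_0}\le2^\alpha\rho_0^{-2\nu}f_1$. Since $p<2\nu$ and $\rho_0\ge1$, (2) yields

$$
\int|\Phi-\beta|^2f_{\rho_0}\le Cw\rho_0^{-p}+C\rho_0^{-2\nu}(w+\beta^2)\le Cw\rho_0^{-p}.
$$

This is the third claim. The second follows from the other two. ∎

**Theorem 1.** *For all $d$ and $\nu$, we have $\Lambda(r)\le r^{2\nu}$ if $r\ge1$, and $\Lambda(r)\le A^2r^{-2\nu}$ if $r\le1$.*

*Proof.* Let $\rho_1=r\rho_0$. If $r\ge1$, Lemma 2 gives

$$
\operatorname{var}_{\rho_0}X(\rho_1)\le r^{2\nu}w(\rho_1)\le r^{2\nu}w(\rho_0).
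$$

If $r\le1$, Lemma 3 and the monotonicity of $v$ give

$$
\operatorname{var}_{\rho_0}X(\rho_1)\le A^2w(\rho_1)\le A^2r^{-2\nu}w(\rho_0). \qquad ∎
$$

The bound for long ranges can be improved for rough planar fields, including those with exponential covariance. The reason is the following form of spectral synthesis; see Adams & Hedberg (1996) for the general theory. We give a direct proof that includes the endpoint $\alpha=3/2$. It combines the classical Beurling–Pollard argument with a variation estimate of a kind used for superposition operators (Bourdaud et al., 2006).

**Lemma 4.** *Let $1<\alpha\le3/2$, and let $u\in H^\alpha(\mathbb R^2)$ be real. If $\mu\in H^{-\alpha}(\mathbb R^2)$ is supported in the zero set of $u$, then $\mu(u)=0$.*

*Proof.* Constants here may depend on $u$ and $\mu$. Let $F_t$ be the closed $t$-neighbourhood of the zero set of $u$. We first show that

$$
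\int_{F_t}u^2\le Ct^{2\alpha}\log(1/t)\qquad(0<t<1/2). \tag{5}
$$

Define $U$ by $\hat U=\hat u\,1\{|\omega|\le1/t\}$. It is smooth and tends to zero at infinity. Put

$$
\zeta(x)=\sup_{|y-x|\le4t}|u(y)-U(y)|+t^2\sup_{|y-x|\le4t}\|\nabla^2U(y)\|.
$$

Summing the Sobolev embedding over unit squares and rescaling gives

$$
\int\sup_{|y-x|\le4t}|g(y)|^2\,dx\le C\int(1+t^2|\omega|^2)^\alpha|\hat g(\omega)|^2\,d\omega.
$$

Applied to $u-U$ and to the entries of $t^2\nabla^2U$, this shows that $\int\zeta^2\le Ct^{2\alpha}$.

If $x\in F_t$, Taylor's formula bounds both $|U(x)|$ and $|u(x)|$ by $t|\nabla U(x)|+2\zeta(x)$. The points where $t|\nabla U|\le12\zeta$ therefore contribute at most $Ct^{2\alpha}$ to (5). Every other point of $F_t$ belongs, for $i=1$ or $2$, to the set $G_i$ on which

$$
\max(|u|,|U|)\le2t|\partial_iU|,\qquad \zeta<t|\partial_iU|/8.
$$

By symmetry it suffices to treat $G_1$. Fix $x_2$ and let $g=U(\cdot,x_2)$. If $(x_1,x_2)\in G_1$, then $|g'-g'(x_1)|\le|g'(x_1)|/2$ within distance $4t$ of $x_1$. Hence $g$ has a zero $z$ within that distance, and $|g'(x_1)|\le2|g'(z)|$. It follows that

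$$
\int1_{G_1}u^2\,dx_1\le Ct^3\sum_{z:\,g(z)=0}g'(z)^2. \tag{6}
$$

Let $V(\psi)^2$ be the supremum of the sums of squared increments of $\psi$ over finitely many nonoverlapping intervals. Then $V$ is a seminorm. The inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ shows that $V(\psi)^2\le4\|\psi\|_2\|\psi'\|_2$.

Given finitely many zeros of $g$, Rolle's theorem provides a zero of $g'$ between each consecutive pair and after the last. So the sum in (6) is at most $V(g')^2$.

Split $U$ into $O\{\log(1/t)\}$ pieces $U_j$, with frequencies satisfying $2^j\le1+|\omega|<2^{j+1}$. The triangle and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
\int V\{\partial_1U(\cdot,x_2)\}^2dx_2&\le C\log(1/t)\sum_j\|\partial_1U_j\|_2\|\partial_1^2U_j\|_2\\
&\le C\log(1/t)\int_{|\omega|\le1/t}(1+|\omega|)^3|\hat u|^2\,d\omega\\
&\le Ct^{2\alpha-3}\log(1/t).
\end{aligned}
$$

The last step uses $2\alpha\le3$. Together with (6), this proves (5).

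Now convolve $\mu$ with a standard mollifier of radius $t$ to obtain $\mu_t$. Then $\mu_t$ is supported in $F_t$, and $\int\mu_tu\to\mu(u)$ as $t\to0$. By Plancherel's theorem,

$$
\int_0^1t^{2\alpha-1}\|\mu_t\|_2^2\,dt\le C\|\mu\|_{H^{-\alpha}}^2<\infty.
$$

If $\mu(u)\ne0$, then (5) forces $\|\mu_t\|_2^2\ge c/\{t^{2\alpha}\log(1/t)\}$ for small $t$. The last integral would then diverge. ∎

**Theorem 2.** *If $d=2$ and $\nu\le1/2$, then $\Lambda(r)=o(r^{2\nu})$ as $r\to\infty$.*

*Proof.* Take working range $1$, true range $1/r$ and $s_0=0$. Equip $H^{-\alpha}$ with the norm $\|\mu\|^2=\int|\hat\mu|^2f_1$. Identify $X(1)$ with the measure $\mu=\delta_0-\sum\lambda_i(1)\delta_{s_i}$. The function $u=K*\mu\in H^\alpha$ vanishes at the observation sites, and $\|\mu\|^2=\mu(u)=u(0)\le1$.

We claim that these measures, over all designs, form a relatively compact set. Any sequence of them has a subsequence $\mu_k$ with a weak limit $\mu$. The functions $u_k(x)=\langle\mu_k,\delta_x\rangle$ are equicontinuous and converge pointwise to $u=K*\mu$.

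If $u(x)\ne0$, some neighbourhood of $x$ therefore contains no observation site for large $k$. Thus $\mu-\delta_0$ is supported in the zero set of $u$. By Lemma 4,

$$
\|\mu\|^2=\mu(u)=u(0)=\lim\|\mu_k\|^2.
$$

So the convergence is strong, which proves the claim.

By compactness and dominated convergence,

$$
r^{-2\nu}\operatorname{var}_{1/r}X(1)=\int\Big(\frac{1+|\omega|^2}{r^2+|\omega|^2}\Big)^\alpha|\hat\mu|^2f_1\,d\omega\longrightarrow0
$$

uniformly over designs. If $\ell\ge1/r$, then $w(1/r)\ge w(\ell)\ge c$, so the loss is uniformly $o(r^{2\nu})$. If $\ell<1/r$, Lemma 2 bounds the loss by $v(1)/v(\ell)$. This ratio is bounded, because $v(1)\le C\ell^{2\nu}$ by (4) and $v(\ell)\ge c\ell^{2\nu}$ by Lemma 1. ∎

### 2.3 Prediction with an Unknown Range

Suppose now that $\sigma^2$ is unknown and that we know only $\rho\le\rho_U$. Label the sites so that $s_1$ is nearest to $s_0$. When $\nu<1$, the predictor $Z_1$ already has bounded loss, by (4) and Lemmas 1 and 2. Section 3.3 shows that no linear predictor has this property uniformly when $\nu>1$.

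Our predictor starts from the longest range and lets shorter ranges correct it. This is related to the adaptation methods of Lepski (1990) and Goldenshluger & Nemirovski (1997). Here the widths of the intervals are set by the single observation $Z_1$.

The function $v$ is continuous, positive and nondecreasing, and $v(\rho)\le\rho^{2\nu}$. We can therefore choose $\rho_U=t_0>t_1>\cdots$, tending to zero, with $v(t_j)=2^{-j}v(t_0)$. For the finitely many $j$ with $t_j\ge\ell$, let

$$
I_j=\big\{y:\ |y-\hat Z(t_j)|\le2Aw(t_j)^{1/2}|Z_1|\big\},
$$

where $A$ is the constant of Lemma 3. Also let $I_*=[-2|Z_1|,2|Z_1|]$.

Start at $\hat Z(t_0)$. Move to the nearest point of each $I_j$ in order of increasing $j$, and finally to the nearest point of $I_*$. Call the result $\tilde Z$.

**Theorem 3.** *If $\nu\le3/2$, then for every design, every $\sigma^2>0$ and every true range $0<\rho_0\le\rho_U$,*

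$$
E(\tilde Z-Z_0)^2\le C\sigma^2w(\rho_0),
$$

*where $C$ depends only on $d$ and $\nu$.*

*Proof.* The predictor is scale equivariant, so take $\sigma^2=1$. If $\rho_0<\ell$, the result follows from $|\tilde Z|\le2|Z_1|$ and $w(\rho_0)\ge w(\ell)\ge c$. Assume from now on that $\rho_0\ge\ell$.

Let $k$ be the largest index with $t_k\ge\rho_0$. Then $v(t_k)=2v(t_{k+1})\le2v(\rho_0)$. Just after the move to $I_k$, the distance to $Z_0$ is at most

$$
|X(t_k)|+2Aw(t_k)^{1/2}|Z_1|.
$$

Lemma 2 gives $\operatorname{var}_{\rho_0}X(t_k)\le2w(\rho_0)$ and $w(t_k)\le w(\rho_0)$. So this distance has second moment at most $Cw(\rho_0)$.

If $y'$ is the point of an interval $I$ nearest to $y$, then

$$
|y'-Z_0|\le\max\{|y-Z_0|,\operatorname{dist}(Z_0,I)\}.
$$

It therefore remains to bound the sum of $E\operatorname{dist}(Z_0,I)^2$ over the later intervals.

Suppose that $(X,Z_1)$ is centred Gaussian, that $\operatorname{var}X\le b^2$, and that $\operatorname{var}(X-\beta Z_1)\le\tau^2$ for some $\beta$. Regression gives $X=\beta'Z_1+\xi$, with $\xi$ independent of $Z_1$, $|\beta'|\le b$ and $\operatorname{var}\xi\le\tau^2$. Hence

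$$
E(|X|-2b|Z_1|)_+^2\le E\big[\xi^2\,1\{|Z_1|<|\xi|/b\}\big]\le\frac{E|\xi|^3}{b}\le\frac{C\tau^3}{b}. \tag{7}
$$

Because $\nu\le3/2$, the exponent in Lemma 3 is $p=4\nu/3$. By (2),

$$
\operatorname{var}_{\rho_0}(Z_0-Z_1)\le C(\ell/\rho_0)^p.
$$

For a later interval $I_j$ we have $\ell\le t_j<\rho_0$. Lemma 3 then lets us apply (7) with

$$
X=X(t_j),\qquad b=Aw(t_j)^{1/2},\qquad \tau^2=Cw(t_j)(t_j/\rho_0)^p.
$$

Since $3p/2=2\nu$, we obtain

$$
E\operatorname{dist}(Z_0,I_j)^2\le Cw(t_j)(t_j/\rho_0)^{2\nu}=C\rho_0^{-2\nu}v(t_j).
$$

These terms sum to at most $Cw(\rho_0)$, because $\sum_{j>k}v(t_j)=v(t_k)\le2v(\rho_0)$.

Finally, (7) with $X=Z_0$ and $b=1$ gives

$$
E\operatorname{dist}(Z_0,I_*)^2\le C(\ell/\rho_0)^{2\nu}\le C\rho_0^{-2\nu}v(\ell)\le Cw(\rho_0). \qquad ∎
$$

## 3 Unfavourable Designs

### 3.1 Fixed range

For short ranges, a few collinear observations show that Theorem 1 has the right order.

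**Theorem 4.** *For all $d$ and $\nu$, we have $\Lambda(r)\ge cr^{-2\nu}$ when $r\le1$.*

*Proof.* Take working range $1$ and $s_j=jh\mathbf e_1$ for $0\le j\le\lfloor\nu\rfloor+1$. Fix $h$ so large that $\beta=1-\sum\lambda_j(1)\ge1/2$. As $r\to0$, we have $\operatorname{var}_{1/r}X(1)\to\beta^2$, while $w(1/r)\le Cr^{2\nu}$ by (4). This proves the claim for small $r$. The remaining values are covered by $\Lambda\ge1$. ∎

For long ranges we use a corrugated grid. Let $d\ge2$, and set

$$
m=d-1,\qquad h=1/r,\qquad \varepsilon=\min(h,h^{\nu+m/2}).
$$

Observe the field at

$$
x_k=\big(hk,\,(-1)^{k_1}\varepsilon\big),\qquad k\in\mathbb Z^m,\quad|hk|\le1, \tag{8}
$$

and predict it at $\mathbf e_d$. There are $O(r^{d-1})$ observations. In the plane they lie along a transect, displaced alternately to either side.

A model with a long range reads the alternating component of the data as a slope across the transect, and extrapolates that slope to the target. If the true range is short, this component says almost nothing about the target.

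**Theorem 5.** *Let $d\ge2$, and let $r$ be sufficiently large. For the design (8), with working range $1$ and true range $1/r$,*

$$
\frac{E\{\hat Z(1)-Z_0\}^2}{\sigma^2}\ge
\begin{cases}
c\,r^{2\nu}, & 2\nu+d>3,\\
c\,r/(\log r)^2, & d=2,\ \nu=1/2,\\
c\,r^{4\nu-1}, & d=2,\ \nu<1/2.
\end{cases}
$$

*The same lower bounds hold for $\Lambda(r)$.*

*Proof.* Write $\Gamma,\gamma,\lambda$ for the quantities at range $1$. All points, including the target, are at least $h$ apart. Lemma 1 gives $\operatorname{var}_hX(1)\ge c|\lambda|^2$. Since $w(h)\le1$, both assertions will follow from a lower bound on $|\lambda|$.

For any nonzero vector $\eta$, the equation $\Gamma\lambda=\gamma$ implies

$$
|\lambda|\ge|\eta^{\mathsf T}\gamma|/|\Gamma\eta|. \tag{9}
$$

Put $j_k=(-1)^{k_1}$ and $\eta_k=j_k\chi(hk)$. Here $\chi\ge0$ is a fixed, nonzero smooth function supported in the unit ball of $\mathbb R^m$. Thus $|\eta|\le Ch^{-m/2}$.

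Fix an integer $N\ge2\nu+2m$. For smooth $\psi$ supported in the unit ball, summing by parts $N$ times in $k_1$ gives

$$
\Big|\sum_kj_k\psi(hk)e^{ik\cdot\theta}\Big|\le Ch^{N-m}\sup|\partial_1^N\psi|\qquad(|\theta|\le1), \tag{10}
$$

because $|1+e^{i\theta_1}|\ge1$.

*The numerator in (9).* We have $\gamma_k=\gamma_+(hk)+j_k\gamma_-(hk)$, where

$$
\gamma_\pm(x)=\tfrac12\{K(x,1-\varepsilon)\pm K(x,1+\varepsilon)\}.
$$

Away from the origin, $K$ is smooth and has strictly negative radial derivative. So, on the unit ball and for $\varepsilon\le1/2$, the derivatives of $\gamma_+$ up to order $N$ are uniformly bounded and $\gamma_-\ge c\varepsilon$. Apply (10) with $\psi=\chi\gamma_+$ and $\theta=0$. For small $h$,

$$
\eta^{\mathsf T}\gamma\ge c\varepsilon h^{-m}-Ch^{N-m}\ge c\varepsilon h^{-m}.
$$

*The denominator in (9).* Write $\omega=(\xi,t)\in\mathbb R^m\times\mathbb R$, and define

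$$
g_+(\xi)=\int\cos^2(\varepsilon t)f_1(\xi,t)\,dt,\qquad g_-(\xi)=\int\sin^2(\varepsilon t)f_1(\xi,t)\,dt.
$$

The identity

$$
\cos\{(j_k-j_{k'})\varepsilon t\}=\cos^2(\varepsilon t)+j_kj_{k'}\sin^2(\varepsilon t)
$$

shows that $\Gamma=\Gamma_++J\Gamma_-J$, with $J=\operatorname{diag}(j_k)$. Here $\Gamma_\pm$ are finite sections of the convolution operators on $\mathbb Z^m$ with symbols

$$
F_\pm(\theta)=(2\pi/h)^m\sum_{k\in\mathbb Z^m}g_\pm\{(\theta+2\pi k)/h\},\qquad\theta\in[-\pi,\pi]^m.
$$

We have $g_\pm(\xi)\le C(1+|\xi|)^{-2\nu-m}$ and $g_-\le CD$, where

$$
D=\int\min(\varepsilon^2t^2,1)(1+t^2)^{-\alpha}\,dt.
$$

The terms with $k\ne0$ contribute at most $Ch^{2\nu}$ to $F_\pm$. So does the term $k=0$ when $|\theta|\ge1$. Therefore

$$
F_-(\theta)\le C(h^{2\nu}+h^{-m}D),\qquad F_+(\theta)\le Ch^{2\nu}+Ch^{-m}1\{|\theta|\le1\}.
$$

Parseval's identity and (10) with $\psi=\chi$ now give

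$$
|\Gamma\eta|\le C(h^{2\nu}+h^{-m}D)|\eta|+Ch^{N-2m}\le Ch^{-m/2}(h^{2\nu}+h^{-m}D).
$$

Substituting both estimates into (9),

$$
|\lambda|^2\ge\frac{c\,\varepsilon^2h^m}{(h^{2\nu+m}+D)^2}.
$$

If $\alpha>3/2$, then $\varepsilon^2=h^{2\nu+m}$ and $D\le C\varepsilon^2$, which gives the first bound. Otherwise $m=1$ and $\varepsilon=h$. Then $D\le Ch^2\log(1/h)$ for $\nu=1/2$, and $D\le Ch^{2\nu+1}$ for $\nu<1/2$. These give the other two bounds. ∎

Theorems 1, 2 and 5 show that, for $d\ge2$, the order of $\Lambda(r)$ as $r\to\infty$ is $r^{2\nu}$ if and only if $2\nu+d>3$. In that case, on the design (8), kriging with the long range is worse than predicting zero by a factor of this order.

The two planar models simulated by Kaufman & Shaby (2013) fall on opposite sides of the threshold. For $\nu=3/2$, errors in the two directions have worst-case losses of the same order. For $\nu=1/2$, overstating the range by a large factor $r$ is safer than understating it by that factor, but the advantage is at most of order $(\log r)^2$.

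### 3.2 Maximum likelihood

Following Kaufman & Shaby (2013), let $(\hat\sigma^2,\hat\rho)$ maximize the likelihood over $(0,\infty)\times[\rho_L,\rho_U]$, and put $R=\rho_U/\rho_L$. A nearly flat likelihood is known to give erratic kriging predictors (Li & Sudjianto, 2005). The next result quantifies the effect.

**Theorem 6.** *Let $n\ge2$ and $R\ge4$. The supremum, over designs with $n$ observations, of the loss of $\hat Z(\hat\rho)$ at $(\sigma^2,\rho_U)$ is at least $c/\{1-K(1/R)\}$. This tends to infinity with $R$ for every $\nu$, and is at least $cR^{2\nu}$ if $\nu<1$.*

*Proof.* Take $\rho_L=\sigma^2=1$. Let $s_j=jh\mathbf e_1$ for $1\le j\le n$, and $s_0=s_1-\mathbf e_1$. We let $h\to\infty$ with $n$ and $R$ fixed.

Write $k(\rho)=K(h/\rho)$, and let $P_{ij}=1\{|i-j|=1\}$. Since $K(x)\sim Cx^{\nu-1/2}e^{-x}$ as $x\to\infty$,

$$
\Gamma(\rho)=I+k(\rho)\{P+o(1)\}
$$

uniformly in $\rho\in[1,R]$. As $\operatorname{tr}P=0$, the profile log likelihood is, up to a term free of $\rho$,

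$$
\tfrac n2\,k(\rho)\big\{Y^{\mathsf T}PY/|Y|^2+o(1)\big\},
$$

uniformly in $\rho$ and $Y\ne0$. Also, $k$ is increasing and $k(1)/k(2)\to0$. So for each $\eta>0$ and all large $h$, the inequality $Y^{\mathsf T}PY\le-\eta|Y|^2$ implies $\hat\rho<2$.

The weights $\lambda(\rho)$ tend uniformly to $(K(1/\rho),0,\dots,0)^{\mathsf T}$, and the law of $Y$ tends to $N(0,I)$. Under that law, $E[Y_1^21\{Y^{\mathsf T}PY<0\}]=1/2$, as one sees by reversing the signs of alternate coordinates. Letting $\eta\to0$ gives

$$
\liminf_{h\to\infty}E\{\hat Z(\hat\rho)-\hat Z(R)\}^2\ge\tfrac12\{K(1/4)-K(1/2)\}^2.
$$

The mean squared error of $\hat Z(\hat\rho)$ is this expectation plus $w(R)$, and $w(R)\to1-K(1/R)^2$. This proves the bound. The last assertion follows from (4). ∎

For $\nu<1$, the worst case of maximum likelihood is thus at least of the same order as that of the worst fixed range in the interval.

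### 3.3 Arbitrary predictors

We now show that no method can extend Theorem 3 beyond $\nu=3/2$. Define

$$
M_n(R)=\sup_{s_0,\dots,s_n}\ \inf_T\ \sup_{\sigma^2>0,\ 1\le\rho\le R}\ \frac{E(T-Z_0)^2}{\sigma^2w(\rho)}.
$$

The infimum is over all measurable functions of $Y$, which may depend on the design and on $R$. Theorem 3 shows that $M_n(R)\le C$ for all $n$ and $R$ when $\nu\le3/2$.

**Theorem 7.** *Let $\nu>1$. Fix $n\ge2$, and assume $d\ge2$ if $n\ge3$. Put*

$$
p_n=\sum_{j=0}^{n-2}(1-j/\nu)_+,\qquad \kappa=2-\frac{2+p_n}{\min(\nu,2)}.
$$

*If $\kappa>0$, then $M_n(R)\ge R^{\kappa-o(1)}$ as $R\to\infty$. In particular:*

1. *$M_2(R)\to\infty$ for every $d\ge1$ and every $\nu>3/2$.*
2. *$M_n(R)\to\infty$ for every $n\ge2$ if $d\ge2$ and $1+2^{-1/2}<\nu<3$.*

*Proof.* We use a two-point argument in the spirit of Brown & Low (1996). Constants may now depend on $n$ and on the exponent $q$ in (2).

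Let $h=R^{1-1/\nu}$ and $z=R^{\kappa/2}$. Both tend to infinity and are $o(R)$. Take

$$
s_0=z\mathbf e_1,\qquad s_1=0,\qquad s_2=\mathbf e_1,\qquad s_{2+j}=jh\mathbf e_2\quad(1\le j\le n-2).
$$

Model 0 has $(\sigma^2,\rho)=(c_0R^{-2},1)$, where $c_0$ is a small constant. Model 1 has $(\sigma^2,\rho)=(1,R)$. Write $E_0,E_1$ for their expectations and $\Sigma_0,\Sigma_1$ for the covariance matrices of $Y$.

*The models overlap.* Suppose $b^{\mathsf T}\Sigma_1b=1$. Part 1 of Lemma 1 gives $|b_i|\le C(R/h)^\nu=CR$ for $i\ge3$. Part 2 gives $|b_2|\le CR$ and $|\sum b_i|\le C$. So $|b|\le CR$, which means that $\Sigma_1\ge cR^{-2}I$.

Since $\Sigma_0\le nc_0R^{-2}I$, we can fix $c_0$ so that $\Sigma_0\le\Sigma_1$. The density of $Y$ under model 1 is then everywhere at least $\theta$ times its density under model 0, where

$$
\theta=(\det\Sigma_0/\det\Sigma_1)^{1/2}.
$$

Lemma 1 also gives $\Sigma_0\ge cR^{-2}I$.

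To bound $\det\Sigma_1$, replace $Y$ by $Z_1$, $Z_2-Z_1$, and the forward differences of orders $j=1,\dots,n-2$ at the origin with step $h\mathbf e_2$. This transformation has determinant one. Under model 1, (2) bounds the variances of the first two variables by $1$ and $CR^{-2}$. It bounds the variance of the $j$th difference by $C(h/R)^q$ whenever $0\le q\le2j$ and $q<2\nu$, and hence by $R^{-2\min(j/\nu,1)+o(1)}$. Hadamard's inequality yields

$$
\theta\ge R^{-p_n-o(1)}. \tag{11}
$$

*Their kriging predictors differ.* For $2<q<2\min(\nu,2)$,

$$
|e^{iz\omega_1}-ze^{i\omega_1}+z-1|^2\le C\min(|z\omega|^2,|z\omega|^4)\le C|z\omega|^q.
$$

Comparing kriging with linear extrapolation from $s_1$ and $s_2$, and using (2), we find

$$
w(R)\le C(z/R)^q. \tag{12}
$$

Part 2 of Lemma 1, applied to $X(R)$, now gives

$$
|z-\lambda_2(R)|\le CR(z/R)^{q/2}=o(z).
$$

Part 1, applied to $X(1)$, gives $|\lambda_2(1)|\le C$. Since $\Sigma_0\ge cR^{-2}I$,

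$$
E_0\{\hat Z(R)-\hat Z(1)\}^2\ge cz^2R^{-2}. \tag{13}
$$

*No predictor suits both.* Under each model, the corresponding kriging predictor is the conditional mean of $Z_0$. By the density comparison, the losses of any $T$ under the two models are therefore at least

$$
\frac{E_0\{T-\hat Z(1)\}^2}{c_0R^{-2}}\qquad\text{and}\qquad\frac{\theta\,E_0\{T-\hat Z(R)\}^2}{w(R)}.
$$

One of these two expectations is at least a quarter of the left side of (13). Hence

$$
M_n(R)\ge cz^2\min\{1,\ \theta R^{-2}/w(R)\}.
$$

The definition of $z$ gives $(R/z)^{2\min(\nu,2)}=R^{2+p_n}$. Since $q$ can be arbitrarily close to $2\min(\nu,2)$, (11) and (12) show that the minimum is at least $R^{-o(1)}$. This proves the bound.

For $n=2$ we have $\kappa=2-3/\min(\nu,2)$, which gives part 1. For every $n$,

$$
\kappa\ge\frac{2\nu^2-4\nu+1}{\nu^2}\quad(1<\nu\le2),\qquad \kappa\ge\frac{3-\nu}{2\nu}\quad(2\le\nu\le3),
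$$

which gives part 2. ∎

The two-point design explains the value $3/2$. With probability of order $1/R$, the field with the long range is as small at $s_1$ as its increment to $s_2$. It then looks like a field with a short range and a small variance, for which extrapolation would be harmful. For a target at a fixed distance, declining to extrapolate on this event costs order $R^{-3}$ in mean squared error. For $1<\nu<2$, the optimal error has order $R^{-2\nu}$, so the cost is affordable only if $2\nu\le3$.

The same design shows why Theorem 3 needs a nonlinear predictor when $\nu>1$. Take $n=2$ and $z=R^{1-2/q}$, with $q$ as in (12), so that $w(R)\le CR^{-2}$. Suppose a linear predictor has loss at most $L$ at both ranges $1$ and $R$. By Lemma 1, its weight on $Z_2$ is within $CL^{1/2}$ of both $0$ and $z$. Hence $L\ge cz^2\to\infty$.

## 4 Discussion

Our examples choose the design to suit the ranges being compared. They do not conflict with infill efficiency at fixed parameter values, or with the conjecture of Kaufman & Shaby (2013) that it extends to the maximum likelihood plug-in predictor. They show that neither statement has a finite-sample counterpart, even up to a constant factor, that is uniform in the design and the ranges.

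Some orders remain undetermined. For long ranges we have not found the order of $\Lambda(r)$ on the line, or in the plane when $\nu\le1/2$. For the planar exponential model it lies between $r/(\log r)^2$ and $o(r)$. For $\nu\le1/4$, our results do not decide whether the planar loss is bounded.

The threshold $\nu=3/2$ is exact when designs of all sizes are allowed. For a prescribed sample size $n\ge3$, Theorems 3 and 7 leave some values of $d$ and $\nu$ undecided. We also do not claim that the exponent $\kappa$ is optimal.

Finally, we have not optimized the constant in Theorem 3 or shown that $\tilde Z$ is asymptotically efficient. A predictor that combines its guarantee with the performance of maximum likelihood on ordinary designs would be useful. Measurement error needs a separate analysis, since it would damp the large weights behind Theorems 5 and 7.
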